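# Reserving Resilient Capacity in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservation of capacity on the arcs of a network is $(T,k)$-resilient if it can carry $T$ units from $s$ to $t$ whichever $k$ arcs fail. We study fractional reservations in a network with $m$ arcs, whose costs, upper bounds and demand are polynomially bounded integers.

For arbitrary upper bounds we give a randomized algorithm with running time $(k/\varepsilon)^{O(k)}m^{1+o(1)}$. On a feasible instance it finds, with high probability, a $((1-\varepsilon)T,k)$-resilient reservation that obeys every bound and costs no more than the best $(T,k)$-resilient one. If the bounds are uniform or absent, then for fixed $k$ and $\varepsilon$ we meet the full demand, at no more than $1+\varepsilon$ times the optimal cost, in time $m^{1+o(1)}$.

We also show that exact optimization is as hard as solving a general system of linear equations over the unit cube, even for one failure in an acyclic network without upper bounds. Every rational polytope is affinely isomorphic to the set of optimal reservations of such a network.

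## 1 Introduction and Definitions

How much harder does the minimum cost flow problem become when the capacity we buy has to survive failures? Brightwell, Oriolo and Shepherd [4, 5] noted that the resulting problem is a linear program, but they found no combinatorial algorithm for it. They turned to reservations of a simple shape. For one failure and a uniform upper bound, they proved in [5] that one minimum cost flow comes within a factor 2 of the optimum, and that the factor is tight. For differing upper bounds they showed that a flow can be arbitrarily far from optimal. They left open the problem of finding a strategy for that case which is simple, nearly optimal and easy to compute.

We give such a strategy for fractional reservations, for any fixed number $k$ of failures, at the price of an $\varepsilon$ fraction of the demand. The strategy is to reserve the *envelope*, or arcwise maximum, of polylogarithmically many flows in auxiliary networks. A cheap envelope is found by random sampling and polylogarithmically many minimum cost flow computations. With polynomially bounded integer data, one failure takes $O(\varepsilon^{-4}\log^2m)$ such computations, and $k$ failures take time $(k/\varepsilon)^{O(k)}m^{1+o(1)}$. For a uniform bound the loss can be moved from the demand to the cost, so that the factor 2 of [5] becomes $1+\varepsilon$.

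We also explain why an exact algorithm is so much harder to find. The most basic resilience problem already contains linear feasibility over the unit cube, with only a linear increase in size.

We comment briefly on earlier work. The usual linear program has one flow for each set of failed arcs, so it has about $m^{k+1}$ variables. Without upper bounds, $k+1$ disjoint paths give a factor $k+1$ (see for instance [1, Theorem 10]). We know of no published algorithm that beats the factor 2 in subquadratic time, even for one failure and no bounds.

The closest work is that of Zhao, Tao and Xiao [17], who solve the *integral* problem exactly, in a time whose exponent depends on $T$ and $k$. Their Lemma 1 certifies an integral reservation by a tree of depth $k$, each node of which branches over $T$ augmenting paths. The tree in our Section 2 uses the same branching principle. What we add is a random sample, of logarithmic size, that serves all cuts at once for fractional capacities, and a way to optimize over such trees by flow computations alone.

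Our hardness result has the same form as those for two-commodity flow [8, 10] and for the local marginal polytope [13]. Here there is only one commodity, and there are no upper bounds.

We now fix notation. The network $D=(V,A)$ is a connected directed graph with $m$ arcs, source $s$ and destination $t$. Parallel arcs are allowed. The demand $T$ and the upper bounds $\lambda_a$ are positive integers, the costs $c_a$ are non-negative integers, and all these numbers are at most $U$. We assume that $1\le k<m$ and $0<\varepsilon\le\frac12$. We put $L=\ln(3mU)$ and $y^+=\max(y,0)$.

An *$(s,t)$-set* is a set $S$ of nodes containing $s$ but not $t$. The sets of arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$. A *$T$-flow* is an $(s,t)$ flow of value $T$; it is *acyclic* if its support contains no directed cycle. We write $x(C)=\sum_{a\in C}x_a$.

A *reservation* is a non-negative vector $x$ indexed by $A$. It is *bounded* if $x\le\lambda$, and *$(T,k)$-resilient* if

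$$x(\delta^+(S)-F)\ge T\quad\text{for each $(s,t)$-set $S$ and each }F\subseteq\delta^+(S)\text{ with }|F|\le k.\tag{1}$$

The least cost $cx$ of a bounded $(T,k)$-resilient reservation is denoted by OPT; it is infinite if there is none. Capacity beyond $T$ on an arc is never needed, so the problem without bounds is the case $\lambda\equiv T$. "With high probability" means with probability at least $1-1/m$.

Section 2 constructs envelopes and proves that they are resilient. Section 3 shows how to find a cheap one, and discusses when the full demand can be met. Section 4 concerns exactly optimal reservations. Section 5 treats several commodities that compete for the same arcs.

## 2 Envelope Reservations

Consider one failure and an $(s,t)$ path $P$. Replace the arcs of $P$ by reverse arcs of capacity $T$. If no reverse arc leaves the $(s,t)$-set $S$, then exactly one arc $e$ of $P$ left it. So one flow computation in the new network tests all the constraints $(S,\{e\})$ in which $P$ crosses $S$ only at $e$. We shall iterate this operation, after allowing the path to skip nodes.

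An *auxiliary network* $N$ has node set $V$, some of the arcs of $A$ (its *real* arcs), and some *artificial* arcs. We extend any reservation to $N$ by giving each artificial arc capacity $T$. Resilience in $N$ is then defined by (1), so artificial arcs may fail too.

A *route* in $N$ is a sequence of distinct nodes $s=v_0,\dots,v_l=t$, in which each step $(v_{i-1},v_i)$ may be *labelled* with an arc of $N$ from $v_{i-1}$ to $v_i$. An unlabelled step need not correspond to an arc. For a route $R$, we form $N^R$ from $N$ by deleting the labels and adding an artificial arc $(v_i,v_{i-1})$ for every step.

Let $S$ be an $(s,t)$-set and let $F\subseteq\delta_N^+(S)$. We say that $R$ *fits* $(S,F)$ if every step that leaves $S$ is labelled with an arc of $F$.

**Lemma 1** *Let $R$ be a route in $N$.*

*(i) A reservation that is $(T,j)$-resilient in $N$, where $j\ge1$, is $(T,j-1)$-resilient in $N^R$.*

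*(ii) If $R$ fits $(S,F)$, then there is a set $F'\subseteq\delta^+_{N^R}(S)$ with $|F'|=|F|-1$ and $\delta^+_{N^R}(S)-F'=\delta_N^+(S)-F$.*

**Proof.** Fix an $(s,t)$-set $S$. Let $E$ be the set of labels that leave $S$, and let $E'$ be the set of new artificial arcs that leave $S$. Then
$$\delta^+_{N^R}(S)=(\delta^+_N(S)-E)\cup E'.$$
The route enters $S$ exactly $|E'|$ times, so it leaves $S$ exactly $|E'|+1$ times. Hence $|E|\le|E'|+1$.

For (i), take $F'\subseteq\delta^+_{N^R}(S)$ with $|F'|\le j-1$. If some arc of $E'$ is not in $F'$, that arc alone supplies capacity $T$. Otherwise $F=(F'-E')\cup E$ has at most $j$ arcs, and $\delta^+_{N^R}(S)-F'=\delta^+_N(S)-F$, which has capacity at least $T$.

For (ii), we have $E\subseteq F$ and $|E|=|E'|+1$. Take $F'=(F-E)\cup E'$. □

### 2.1 Sampling Routes

There are exponentially many pairs $(S,F)$, and a few routes must fit all those that matter. Skipping nodes makes this possible, through the following theorem of Karger and Stein [11]. If an undirected graph on $n$ nodes has non-negative weights and minimum cut $\mu>0$, and $\alpha$ is a positive integer, then at most $n^{2\alpha}$ cuts have weight at most $\alpha\mu$.

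From here to Lemma 5 we assume that $1/\varepsilon$ is an integer.

Let $g$ be an acyclic $T$-flow in $N$. Call an arc *heavy* if $g_a\ge\varepsilon T/(2k)$, and let $W$ consist of $s$, $t$ and the ends of the heavy arcs. Walk from $s$, leaving each node along an arc chosen with probability proportional to $g$. This gives an $(s,t)$ path $P$ that contains each arc $a$ with probability $g_a/T$.

A *random route of $g$* lists the nodes of $W$ on $P$ in order. Each heavy arc of $P$ joins two consecutive nodes of this list, and it labels that step. The other steps are unlabelled.

Call $(S,F)$ *deficient* if $|F|\le k$ and $g(\delta_N^+(S)-F)<(1-\varepsilon)T$. A sample of routes is *complete* if every deficient pair is fitted by one of them.

**Lemma 2** *Suppose that $N$ has at most $(k+1)m$ arcs. A sample of $K$ independent random routes of $g$ fails to be complete with probability at most $(2m)^{14k^2/\varepsilon}e^{-\varepsilon K/2}$.*

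**Proof.** Fix a deficient pair $(S,F)$. The probability that $P$ uses an arc of $\delta^+_N(S)-F$ is less than $1-\varepsilon$. The probability that it uses an arc of $F$ that is not heavy is at most $\varepsilon/2$. If neither happens, then $P$ leaves $S$ only along heavy arcs of $F$, and its route fits $(S,F)$. So the whole sample misses $(S,F)$ with probability at most $e^{-\varepsilon K/2}$.

Whether a route fits $(S,F)$ depends only on $S\cap W$ and $F$. It remains to count the possibilities for these two sets.

Form an undirected graph $H$ on $W$, in which the weight of $\{u,v\}$ is the probability that $u$ and $v$ are consecutive on a random route. The weight of a cut of $H$ is the expected number of steps that cross it. Each node of $W$ lies on $P$ with probability at least $\varepsilon/(2k)$, and $P$ starts at $s$. Therefore every cut of $H$ has weight at least $\varepsilon/(2k)$.

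If $(S,F)$ is deficient, then $g(\delta^+_N(S))\le(k+1)T$, because no arc carries more than $T$. The path $P$ crosses between $S$ and its complement $2|P\cap\delta_N^+(S)|-1$ times, and its route crosses no more often. So the cut of $H$ defined by $S\cap W$ has weight at most $2k+1\le3k$.

The theorem of Karger and Stein, with $\alpha=6k^2/\varepsilon$, leaves at most $(2m)^{12k^2/\varepsilon}$ possibilities for $S\cap W$. There are at most $(2m)^{2k}$ possibilities for $F$. The union bound finishes the proof. □

A *flow tree* is grown as follows. Its root, at depth 0, is $D$. In each network $N$ of the tree we choose an acyclic $T$-flow $g^N$, in any way we like. If $N$ has depth less than $k$, we then draw $K$ fresh random routes $R$ of $g^N$, and make the networks $N^R$ the children of $N$.

The tree has $Q=1+K+\dots+K^k$ networks. A route has at most $m$ steps, so each network has at most $(k+1)m$ arcs. The *envelope* of the tree is the reservation
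$$z_a=\max\{g_a^N: a\text{ is an arc of }N\},\qquad a\in A.$$

**Theorem 3** *(i) Every $(T,k)$-resilient reservation of $D$ supports a $T$-flow in each network that arises while a flow tree is grown.*

*(ii) If all the samples in a flow tree are complete, then its envelope is $((1-\varepsilon)T,k)$-resilient.*

**Proof.** By Lemma 1(i), the reservation in (i) is $(T,k-d)$-resilient in each network at depth $d$. In particular all its cuts have capacity at least $T$, and the max-flow min-cut theorem applies.

For (ii), suppose that $C=\delta_D^+(S)-F$ has $z(C)<(1-\varepsilon)T$, where $F\subseteq\delta_D^+(S)$ and $|F|\le k$. We claim that for each $d\le|F|$ there are a network $N$ at depth $d$ and a set $F_N\subseteq\delta^+_N(S)$ with
$$|F_N|=|F|-d,\qquad\delta_N^+(S)-F_N=C.$$
This holds at the root. Suppose that it holds for $N$, with $d<|F|$. The arcs of $C$ are real, so $g^N(C)\le z(C)$ and $(S,F_N)$ is deficient. One of the routes drawn at $N$ fits this pair, and Lemma 1(ii) gives the claim for the corresponding child.

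At depth $|F|$ we have $\delta_N^+(S)=C$. Hence $z(C)\ge g^N(C)\ge T$, a contradiction. □

Part (i) holds for *every* resilient reservation, whatever flows were used to grow the tree. This lets us compare our choices with an optimum that we do not know.

## 3 Cheap Envelopes under Differing Upper Bounds

Choosing each $g^N$ as cheaply as possible would not do, because the flows have to share capacity. We keep a tentative reservation $x$, and charge a flow only for what it uses beyond $x$.

Call a flow in $N$ *bounded* if it is at most $\lambda_a$ on each real arc $a$, and at most $T$ on each artificial arc.

**Problem (Excess Problem).** Given $N$ and $x$, find a bounded $T$-flow $g$ in $N$ that minimizes $\sum c_a(g_a-x_a)^+$, the sum being over the real arcs of $N$.

Let $\gamma$ denote the minimum. Splitting each real arc into a free part and a paid part turns this into a minimum cost flow problem. Cancelling cycles cannot increase the objective, so we may take $g$ to be acyclic.

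Write $h_a(y)=c_a(y-x_a)^+$ for real arcs, and $h_a(y)=0$ for artificial ones. The optimality conditions for minimum cost flow [2] provide node potentials $\pi$ with the following property. For each arc $a=(u,v)$, put $d_a=\pi(v)-\pi(u)$; then $g_a$ minimizes $h_a(y)-d_ay$ over all $y$ between 0 and the bound of $a$. Define *prices*
$$\ell_a=\begin{cases}\min(c_a,d_a^+)&\text{if $a$ is a real arc of $N$ and }x_a<\lambda_a,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4** *If a bounded reservation $x^*$ supports a $T$-flow in $N$, then $\gamma\le\ell x^*-\ell x$.*

**Proof.** Let $f$ be that flow. We claim that every arc $a$ of $N$ satisfies
$$h_a(g_a)-d_ag_a\le\ell_a(f_a-x_a)-d_af_a.\tag{2}$$
The left side is at most $h_a(y)-d_ay$ for every admissible $y$. If $a$ is artificial or $x_a\ge\lambda_a$, take $y=f_a$. Otherwise there are three cases.

- If $d_a\le0$, take $y=0$. This gives $0\le-d_af_a$.
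- If $0<d_a\le c_a$, take $y=x_a$. This gives $-d_ax_a$, which equals the right side.
- If $d_a>c_a$, take $y=\lambda_a$. This gives $(c_a-d_a)\lambda_a-c_ax_a\le(c_a-d_a)f_a-c_ax_a$.

Now sum (2) over the arcs of $N$. Since $f$ and $g$ have the same value, $\sum d_af_a=\sum d_ag_a$. Finally, use $f\le x^*$ and $\ell\ge0$. □

The algorithm raises $x$ where prices are high, and shrinks it after each tree. This is a multiplicative update in the tradition of [9]. We analyse it with the unnormalized relative entropy used in [12].

Put
$$r=\lceil4L/\varepsilon^2\rceil,\qquad\rho=\frac{\varepsilon^2}{(Q+1)mU}.$$
Let `up` denote rounding up to a multiple of $\rho$, and read $\ell_a/c_a$ as 0 when $c_a=0$.

```
ENVELOPE
{
    Try to grow a flow tree from bounded flows that avoid
        all arcs of positive cost
    If this succeeds then Output(its envelope) and Quit
    Set x_a = 1/(mU) for each arc a
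    Repeat r times                                  (one pass)
        Grow a new flow tree, doing the following at each network N:
            Solve the Excess Problem for N and x, giving g^N and ℓ
            If it has no solution then Output("Infeasible") and Quit
            Set x_a = up(x_a (1 + ε ℓ_a/c_a)) for each arc a
        Record the envelope of the tree
        Set x_a = up(x_a/(1 + ε)) for each arc a
    EndRepeat
    Output(the cheapest envelope recorded)
}
```

By Theorem 3(i), the answer "Infeasible" is always correct. Any envelope returned is bounded.

**Lemma 5** *On a feasible instance, whatever routes are drawn, ENVELOPE returns a reservation of cost at most $(1+4\varepsilon)\mathrm{OPT}$.*

**Proof.** If the first step succeeds, the cost is zero. Suppose that it fails. By Theorem 3(i), the vector equal to $\lambda$ on arcs of cost zero, and to 0 elsewhere, is not $(T,k)$-resilient. Being integral, it misses some constraint (1) by at least 1. That amount must be made up on arcs of cost at least 1, so $\mathrm{OPT}\ge1$.

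Let $x^*$ be optimal. Put $\beta=\varepsilon/\ln(1+\varepsilon)$, so that $\beta\le\frac32$, and define
$$\Psi(x)=\sum_{a\in A}c_a\,(x_a-\beta x_a^*\ln x_a).$$

We bound the change in $\Psi$ over one pass, at first ignoring rounding. For $0\le u\le1$ we have $\beta\ln(1+\varepsilon u)\ge\varepsilon u$. By Theorem 3(i) and Lemma 4, the update at a network $N$ therefore changes $\Psi$ by at most
$$\varepsilon\,\ell x-\varepsilon\,\ell x^*\le-\varepsilon\gamma_N,$$
where $\gamma_N$ is the optimum of the Excess Problem solved there.

Let $\bar x$ be the value of $x$ when the tree is finished. The shrinking step changes $\Psi$ by
$$-\frac{\varepsilon}{1+\varepsilon}\,c\bar x+\varepsilon\,\mathrm{OPT}.$$
The $Q+1$ roundings of $x$ in the pass add at most $(Q+1)mU\rho=\varepsilon^2\le\varepsilon^2\mathrm{OPT}$.

The vector $x$ does not decrease while the tree is grown. Hence the envelope $z$ satisfies $cz\le c\bar x+\sum_N\gamma_N$. Altogether, the pass changes $\Psi$ by at most
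$$-\frac{\varepsilon}{1+\varepsilon}\,cz+(\varepsilon+\varepsilon^2)\,\mathrm{OPT}.\tag{3}$$

Initially $\Psi\le1+\beta L\,\mathrm{OPT}$. A coordinate $x_a$ is raised only when it is below $\lambda_a$, so $x_a\le3U$ throughout, and $\Psi\ge-\beta L\,\mathrm{OPT}$. Thus $\Psi$ falls by at most $4L\,\mathrm{OPT}$ in total, and in some pass its change is at least $-\varepsilon^2\mathrm{OPT}$. For that pass, (3) gives
$$cz\le(1+\varepsilon)(1+2\varepsilon)\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}.\qquad\square$$

For the running time we use two known results. First, a minimum cost flow on $m$ arcs, with integer data of at most $b$ bits, can be found deterministically in time $m^{1+o(1)}b^2$ [3, 7]. Optimal potentials come from a shortest path computation in the residual network, which also takes almost-linear time [7, Appendix D]. Second, the cycles of a flow can be cancelled with $O(m\log m)$ operations [15].

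**Theorem 6** *There is a randomized algorithm that either reports correctly that $\mathrm{OPT}=\infty$, or returns a bounded reservation $z$ with $cz\le\mathrm{OPT}$. The probability that it returns a reservation which is not $((1-\varepsilon)T,k)$-resilient is at most $1/(mU)$.*

*The algorithm solves $O(\varepsilon^{-2}LK^k)$ minimum cost flow problems, each on $O(km)$ arcs, where $K=O(k^2\varepsilon^{-2}L)$. If $U\le(m/\varepsilon)^{O(1)}$, its running time is $(k/\varepsilon)^{O(k)}m^{1+o(1)}$.*

**Proof.** Run ENVELOPE with $K=\lceil C_0k^2\varepsilon^{-2}L\rceil$, for a large absolute constant $C_0$, and divide the output by $1+4\varepsilon$. The cost is at most OPT by Lemma 5.

At most $(r+1)Q\le K^{k+2}$ samples are drawn. Each is drawn after its flow has been fixed, so Lemma 2 applies to it conditionally on the past. The probability that some sample is incomplete is therefore at most
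$$\exp\big((k+2)\ln K+14k^2L/\varepsilon-\varepsilon K/2\big).$$
Since $(k+2)\ln K=O((1+\ln C_0)k^2L/\varepsilon)$, this is at most $e^{-L}$ when $C_0$ is large.

If all samples are complete, then Theorem 3(ii) shows that the result is $((1-5\varepsilon)T,k)$-resilient. To obtain the stated guarantee, use $1/\lceil5/\varepsilon\rceil$ in place of $\varepsilon$.

There are at most $(r+1)Q$ flow problems. After scaling by $1/\rho$, their data are integers of $O(L+k\log K)$ bits. Drawing a route and building a child takes $O(km)$ operations. The time bound follows because $(\log m)^k\le k^{2k}m^{o(1)}$, as one sees by treating $k\ge\sqrt{\log m}$ and $k<\sqrt{\log m}$ separately. □

### 3.1 Meeting the Full Demand

Scaling $z$ up restores the demand, but may break the bounds. We show that in three cases we can scale up and then truncate.

**Corollary 7** *Suppose that the instance is feasible and $U\le m^{O(1)}$. With high probability, a bounded $(T,k)$-resilient reservation of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time*

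*(i) $(k/\varepsilon)^{O(k)}m^{1+o(1)}$, if there are no upper bounds;*

*(ii) $(kT/\varepsilon)^{O(k)}m^{1+o(1)}$, for arbitrary integer upper bounds;*

*(iii) $(k/\varepsilon)^{O(k/\varepsilon)}m^{1+o(1)}$, if all the upper bounds are equal.*

**Proof.** Put $\eta=\varepsilon/2$. Given a bounded $z$ with $cz\le\mathrm{OPT}$, let
$$x_a=\min\{\lambda_a,\ z_a/(1-\eta)\}.$$
Then $cx\le(1+\varepsilon)\mathrm{OPT}$. For a set $C=\delta^+(S)-F$ as in (1), let $J$ consist of the arcs of $C$ with $x_a=\lambda_a$. We have $x(C)\ge T$ provided that
$$\lambda(J)\ge T\quad\text{or}\quad z(C-J)\ge(1-\eta)(T-\lambda(J)).\tag{4}$$

(i) Take $\lambda\equiv T$ and apply Theorem 6 with accuracy $\eta$. The first alternative in (4) holds if $J\neq\emptyset$, and the second holds otherwise.

(ii) Apply Theorem 6 with accuracy $\eta/T$. If $\lambda(J)<T$, then $T-\lambda(J)\ge1$, and so
$$z(C-J)\ge T-\eta-\lambda(J)\ge(1-\eta)(T-\lambda(J)).$$

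(iii) Let $\lambda$ be the common bound, and suppose first that $T<k\lambda/\varepsilon$. Every bounded $(T,k)$-resilient reservation is also $(T-j\lambda,k+j)$-resilient, for each integer $j$ with $0\le j<T/\lambda$. Modify ENVELOPE so that, wherever it grew one tree, it grows one for each of these requirements and takes their joint envelope. Choose $K$ for the largest value of $k+j$, and let $Q$ count the networks of all the trees.

The optimum supports the required flow in every one of these networks, so the proofs of Lemma 5 and Theorem 6 still apply. With accuracy $\eta$, they give a bounded $z$ with $cz\le\mathrm{OPT}$ that is $((1-\eta)(T-j\lambda),k+j)$-resilient for every such $j$. Taking $j=|J|$ proves (4). The time bound holds because $k+j=O(k/\varepsilon)$.

Now suppose that $T\ge k\lambda/\varepsilon$. We output a cheapest $(T+k\lambda)$-flow with capacities $\lambda$, which is clearly $(T,k)$-resilient. To bound its cost we adapt [5, Proposition 8].

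Let $x^*$ be optimal, and put $x'_a=\min\{\lambda,(1+\varepsilon)x_a^*\}$. In any $(s,t)$ cut, let $F$ consist of the $k$ arcs on which $x^*$ is largest. If $x'=\lambda$ throughout $F$, the cut has $x'$-capacity at least $T+k\lambda$. If not, then $x'=(1+\varepsilon)x^*$ on the rest of the cut, which has capacity at least $(1+\varepsilon)T\ge T+k\lambda$. So $x'$ supports a $(T+k\lambda)$-flow, and this flow costs at most $(1+\varepsilon)\mathrm{OPT}$. □

For differing bounds, the exponent of $1/\varepsilon$ in Theorem 6 has the right order. This follows from Wood's reduction [16] of CLIQUE to network interdiction, a version of which we include. We use the fact that, under the Exponential Time Hypothesis, cliques of size $k$ in $n$-vertex graphs cannot be detected in time $f(k)n^{o(k)}$ [6].

**Proposition 8** *Under the randomized Exponential Time Hypothesis, no algorithm with the guarantee of Theorem 6 runs in time $f(k)(m/\varepsilon)^{o(k)}$ for a computable $f$, even when $U\le m$.*

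**Proof.** Let $k\ge4$, and take a graph with $\nu\ge\binom k2$ edges. Create a node for each edge and each vertex. Join $s$ to each edge, and each edge to its two ends, by arcs with bound 1. Join each vertex to $t$ by an arc with bound $\nu$. Let $T=\nu-\binom k2+1$.

Suppose that $k$ arcs fail, $j$ of them from vertices to $t$. The maximum flow falls from $\nu$ by at most $k-j$ plus the number of edges induced by those $j$ vertices. This is less than $\binom k2$ unless $j=k$ and the vertices form a clique. In that case the maximum flow falls to $T-1$. So, with $\varepsilon=1/(2T)$, the algorithm decides with bounded error whether there is a clique of size $k$. □

## 4 Exactly Optimal Reservations

In this section $k=1$ and there are no upper bounds. We show that the set of optimal reservations can be a copy of any set
$$X=\{\xi\in[0,1]^p:G\xi=b\},$$
where $G$ and $b$ are integral. After rescaling and adding slack variables, every rational polytope has this form. The *size* $\sigma$ of the system is the number of rows and columns plus the total binary length of its non-zero entries. Linear time means $O(\sigma)$ operations on words of $O(\log\sigma)$ bits.

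Let $h\ge0$ be least such that $2^h$ is at least $p+1$ times the absolute value of every entry of $G$ and $b$. We first remove the coefficients by doubling and adding. This step is standard; see [10, 13].

**Lemma 9** *In linear time one can construct a 0/1 matrix $B$, with $O(\sigma)$ ones and no zero column, such that $y\mapsto2^h(y_1,\dots,y_p)$ is a bijection from $Y=\{y\ge0:By=\mathbf 1\}$ onto $X$. If $y\ge0$ satisfies each equation of $Y$ to within $\zeta$, its image satisfies each constraint of $X$ to within $O(4^h\zeta)$.*

**Proof.** Give each variable $u$ introduced below a complement $\bar u$ and a copy $u'$, by the equations $u+\bar u=1$ and $\bar u+u'=1$. A relation $u+v=w$ can then be written as $u+v'+\bar w=1$, even if $u$ and $v$ are the same variable. A relation $u=v$ becomes $u+\bar v=1$.

Introduce $\kappa_0,\dots,\kappa_h$ with $\kappa_0=1$ and $\kappa_i+\kappa_i=\kappa_{i-1}$, so that $\kappa_h=2^{-h}$. Introduce a zero variable $o$ with $o+\kappa_0=1$. For $j\le p$, introduce $y_j$ and $\hat y_j$ with $y_j+\hat y_j=\kappa_h$.

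Rewrite each equation $\sum_jG_{ij}y_j=b_i\kappa_h$ as an equality between two linear forms with non-negative integer coefficients. Build each form by doublings and additions, following the binary expansions of its coefficients, and use $o$ for an empty form. Then equate the two results.

This takes $O(\sigma)$ relations. Every variable is determined by $y_1,\dots,y_p$. By the choice of $h$, all of them lie in $[0,1]$ whenever $y_1,\dots,y_p$ lie in $[0,2^{-h}]$. This proves the first assertion.

With errors, each relation holds to within $O(\zeta)$. Hence $\kappa_h=2^{-h}+O(\zeta)$. By induction, a variable that represents a form with coefficient sum $\omega\ge1$ differs from that form by $O((\omega-1)\zeta)$. As $\omega\le2^h$, multiplying by $2^h$ gives the second assertion. □

We now build a network from $B$. It has three kinds of arcs: *unit arcs*, *inner arcs* and *wires*.

Start with $s$, $t$ and a unit arc $e_0=(s,t)$. For each row $i$ of $B$, add a node $i$ and a unit arc $(s,i)$. For each column $j$, with ones in rows $i_1,\dots,i_d$, add a *block* of $2d$ new nodes $u_1,\dots,u_d,v_1,\dots,v_d$, with the following arcs.

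- The inner arcs are those of the path $u_1,u_2,v_2,u_3,v_3,\dots,u_d,v_d,v_1$, together with one further arc $(u_l,v_l)$ for each $l$. The further arc $(u_1,v_1)$ is called the *long arc*.
- The unit arcs are $(s,u_l)$ and $(v_l,t)$ for each $l$. For $l=1$ there are two copies of each.
- The wires are $(i_l,u_l)$ and $(v_l,t)$ for each $l$.

The network is acyclic and has $O(\sigma)$ arcs. Let $M$ be the number of arcs leaving $s$, all of which are unit arcs, and set $T=M-1$.

For $y\in Y$, let $x(y)$ reserve 1 on every unit arc, $1+y_j$ on the inner arcs of block $j$, and $y_j$ on its wires. For any reservation $x$, write $\mathrm{ex}(S)=x(\delta^+(S))-x(\delta^-(S))$; this quantity is additive over the nodes of $S$.

Under $x(y)$ we have $\mathrm{ex}(s)=M$. In block $j$ we have $\mathrm{ex}(u_1)=y_j$ and $\mathrm{ex}(v_1)=-y_j$. At every other node except $t$ the value is 0.

**Lemma 10** *For each $y\in Y$, the reservation $x=x(y)$ is $(T,1)$-resilient.*

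**Proof.** Fix an $(s,t)$-set $S$. For block $j$, let $\tau_j$ be the sum of ex over its nodes in $S$, plus the capacity of its inner arcs that enter $S$. Then
$$x(\delta^+(S))=\mathrm{ex}(S)+x(\delta^-(S))\ge M+\sum_j\tau_j.$$
We claim that $\tau_j\ge0$, and that $\tau_j\ge y_j$ if an inner arc of block $j$ leaves $S$. There are three cases.

- If $u_1\in S$ and $v_1\notin S$, the nodes alone contribute $y_j$.
- If $u_1\notin S$ and $v_1\in S$, then the long arc and an arc of the path both enter $S$. So $\tau_j\ge2(1+y_j)-y_j$.
- If $u_1$ and $v_1$ are on the same side, the nodes contribute 0. If an inner arc leaves $S$, then the path has nodes on both sides, so it enters $S$ somewhere and $\tau_j\ge1+y_j$.

Unit arcs and wires have capacity at most 1. The claim therefore gives $x(\delta^+(S))-x_e\ge M-1$ for every $e\in\delta^+(S)$. □

Let $S_0$ consist of $s$ and the row nodes. We single out the constraints $x(\delta^+(S)-e)\ge T$ for the following list of $O(\sigma)$ pairs $(S,e)$.

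(a) $S=\{s\}$, and $e$ is any arc leaving $s$.

(b) $S=\{s,i\}$ for a row $i$, and $e=e_0$.

(c) $S$ is $S_0$ together with the nodes of a non-empty proper initial segment of the path of one block, and $e$ is any inner arc leaving $S$.

(d) $S$ is $S_0$ together with one whole block, and $e$ is either $e_0$ or a unit arc from that block to $t$.

No arc enters any of these sets. So $x(\delta^+(S))=\mathrm{ex}(S)$ for each of them, whatever the reservation.

**Lemma 11** *A reservation $x$ satisfies all the listed constraints with equality if and only if $x=x(y)$ for some $y\in Y$.*

*Suppose instead that $x$ satisfies them with total slack at most $\eta$, and let $y_j$ be the capacity of the wire into $u_1$ in block $j$. Then $y$ satisfies each equation of $Y$ to within $O(\sigma^2\eta)$.*

**Proof.** For $x(y)$, the left side is $M-1$ in (a), (b) and (d), and it is $(M+y_j)-(1+y_j)$ in (c). So equality holds throughout.

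Conversely, suppose that equality holds throughout. By (a), all arcs leaving $s$ have the same capacity, which must be 1. By (b), $\mathrm{ex}(i)=0$ for each row $i$, and so $\mathrm{ex}(S_0)=M$.

Fix a block $j$. Its long arc leaves each of its sets in (c), and each of its inner arcs leaves at least one of them. So its inner arcs have a common capacity, which we call $1+y_j$. Now (c) says that every non-empty proper initial segment has $\mathrm{ex}=y_j$. By (d), the whole block has $\mathrm{ex}=0$, and its unit arcs to $t$ have capacity 1.

Thus ex is $y_j$ at $u_1$, is $-y_j$ at $v_1$, and is 0 at the other nodes of the block. Each of these nodes meets exactly one wire, and the capacities of its other arcs are known. It follows that every wire of the block has capacity $y_j$. In particular $y\ge0$, and the equations $\mathrm{ex}(i)=0$ say that $By=\mathbf 1$.

For the second assertion, let $\eta_e$ be the slacks in (a), with sum $\eta'\le\eta$. Solving (a) gives
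$$\mathrm{ex}(s)=M+\eta'/T,\qquad x_e=1+\eta'/T-\eta_e.$$
Then (b) gives $\mathrm{ex}(i)=O(\eta)$, so $\mathrm{ex}(S_0)=M+O(\sigma\eta)$.

Within a block, each inner arc differs from the long arc by at most $\eta$, and each unit arc has capacity $1+O(\eta)$. The value of ex at a node is the difference of its values on two consecutive initial segments. So the deductions above hold with error $O(\sigma\eta)$, and any two wires of the block differ by $O(\sigma\eta)$. Summing over the wires that leave a row node finishes the proof. □

Let $c_a$ be the number of listed pairs $(S,e)$ with $a\in\delta^+(S)-e$. Let $Z$ be $T$ times the number of listed pairs. Then $cx-Z$ is exactly the total slack of the listed constraints.

**Theorem 12** *Given a system of size $\sigma$ defining $X$, one can construct in linear time an acyclic network with $O(\sigma)$ arcs and no upper bounds, with integer costs and demand $T$ all $O(\sigma)$, and an integer $Z=O(\sigma^2)$, such that the following hold.*

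*(i) Every $(T,1)$-resilient reservation costs at least $Z$.*

*(ii) Reading the capacities of $p$ specified arcs and multiplying by $2^h$ maps the $(T,1)$-resilient reservations of cost $Z$ bijectively onto $X$.*

*(iii) The same map takes a $(T,1)$-resilient reservation of cost at most $Z+\eta$ to a point that satisfies each constraint of $X$ to within $O(4^h\sigma^2\eta)$.*

*The same statements hold if the arcs are regarded as undirected edges.*

**Proof.** Part (i) holds because slacks are non-negative. Parts (ii) and (iii) follow from Lemmas 9, 10 and 11.

To compute the costs, recall that no arc enters a listed set. So the cost of $a=(u,v)$ is the number of listed pairs with $u\in S$, less the number with $v\in S$, less the number with $e=a$. Running sums along the blocks give all these numbers in linear time.

When directions are ignored, cuts can only gain edges, so each $x(y)$ remains resilient. The listed cuts gain none, so Lemma 11 is unchanged. □

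The optimal acyclic flow-reservations of [5] are assembled from at most two systems of disjoint paths. Unrestricted optima can be far more intricate.

**Corollary 13** *(i) Every non-empty rational polytope is affinely isomorphic to the set of optimal $(T,1)$-resilient reservations of some acyclic network without upper bounds.*

*(ii) For infinitely many $m$ there is such a network, with $m$ arcs and integer data $O(m)$, whose unique optimum takes $\Omega(m)$ different positive values, the least being $2^{-\Omega(m)}$.*

*(iii) Let $\theta\ge1$. Suppose that in such networks a $(T,1)$-resilient reservation of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $m^\theta\log^{O(1)}(mU/\varepsilon)$. Then every feasible system $G\xi=b$, $\xi\in[0,1]^p$, of size $\sigma$ and with entries polynomially bounded in $\sigma$, can be satisfied to within $\eta\in(0,1)$ in time $\sigma^\theta\log^{O(1)}(\sigma/\eta)$.*

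**Proof.** Part (i) is immediate from Theorem 12. For (ii), use the single equation $2^j\xi=1$. Here $\sigma=O(j)$ and $h\ge j$, and the wires for $\kappa_0,\dots,\kappa_h$ carry $1,\frac12,\dots,2^{-h}$. For (iii), we have $4^h\le\sigma^{O(1)}$, so Theorem 12(iii) applies with $\varepsilon=\eta/\sigma^{O(1)}$. □

So the dependence on $1/\varepsilon$ in Theorem 6 cannot be made polylogarithmic, even for $k=1$, unless all such systems can be solved to high accuracy in almost-linear time.

## 5 Several Commodities

A stated aim of [5] was to use a single-commodity strategy inside a multi-commodity algorithm. We do this for the model in which each commodity holds its own reservation, and the upper bounds apply to the sum. The method is the usual round-robin weighting scheme [9, 14], with Theorem 6 as the subroutine.

**Corollary 14** *Suppose that there are $q$ commodities $(s_i,t_i,T_i)$ and a positive integer budget $\Gamma$, with $q$ and all the data polynomially bounded in $m$. Suppose that there are reservations $x^i$, each $(T_i,k)$-resilient from $s_i$ to $t_i$, with*
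$$\sum_ix^i\le\lambda,\qquad\sum_icx^i\le\Gamma.\tag{5}$$
*Then $((1-\varepsilon)T_i,k)$-resilient reservations satisfying (5) can be found, with high probability, in time $q\,(k/\varepsilon)^{O(k)}m^{1+o(1)}$.*

**Proof.** Define $m+1$ loads by $\psi_a(z)=z_a/\lambda_a$ for $a\in A$, and $\psi_0(z)=cz/\Gamma$. Keep a weight $w_j$ for each load, initially 1, and let $w$ be the sum of the weights. Put $\eta=\varepsilon^2/2$.

In each *round*, treat the commodities in turn. For commodity $i$, take as costs the coefficients of $\sum_j(w_j/w)\psi_j+\varepsilon\psi_0$, rounded up to multiples of $\varepsilon/(qmU)$. After scaling, these are integers of magnitude $(m/\varepsilon)^{O(1)}$. Theorem 6 gives a bounded $((1-\varepsilon)T_i,k)$-resilient $z$ with
$$\sum_j\frac{w_j}{w}\psi_j(z)+\varepsilon\psi_0(z)\le\sum_j\frac{w_j}{w}\psi_j(x^i)+\varepsilon\psi_0(x^i)+\frac\varepsilon q.\tag{6}$$
The right side is at most 2, and $z\le\lambda$, so $\eta\psi_j(z)\le\varepsilon$ for every $j$. Multiply each $w_j$ by $1+\eta\psi_j(z)$, and round up with relative error at most $\varepsilon\eta/q$.

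Suppose that a round takes the total weight from $w$ to $w'$. Weights never decrease, so summing (6) over the round and using (5) gives
$$w'-w\le\eta(1+3\varepsilon)w'.$$

Run $n_0=\lceil\ln(m+1)/(\varepsilon\eta)\rceil$ rounds, and let $z^i$ be the average of the reservations found for commodity $i$. The final weights satisfy
$$(1-\varepsilon)\,\eta\,n_0\,\psi_j\Big(\sum_iz^i\Big)\le\ln w_j\le\ln(m+1)-n_0\ln\big(1-\eta(1+3\varepsilon)\big).$$
Hence every load of $\sum_iz^i$ is at most $1+O(\varepsilon)$.

Averaging preserves resilience. Dividing all the $z^i$ by $1+O(\varepsilon)$, and reducing $\varepsilon$ by a constant factor, gives the result. In the calls to Theorem 6 we may take $U\ge qn_0$, so that all $qn_0$ calls succeed with high probability. □

We end with two questions. Can the sampling in Lemma 2 be made deterministic in almost-linear time? And is there a similar scheme when the commodities share one reservation, and may all be rerouted after a failure?
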